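# Computing Minimum Multiway Cuts in Hypergraphs from a List of Cheap Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypergraph multiway cut problem asks for a cheapest set of hyperedges whose deletion leaves at least $k$ connected components. Fukunaga (2009) used hypertree packings to solve it deterministically in strongly polynomial time when $k$ and the maximum hyperedge size are constants. We give a short proof of this theorem, within the same time bound, that needs no outside result except maximum flow. The algorithm builds a list of cheap vertex labelings one bit at a time, and a contraction argument shows that a short list suffices. A second, sharper count shows that for fixed $k$ the same algorithm needs only $O(n^{2k-1})$ maximum flow computations on an $n$-vertex hypergraph, whatever the hyperedge sizes.

## 1 Introduction

Let $H=(V,E)$ be a hypergraph with $n$ vertices, $m$ hyperedges and non-negative rational capacities $c$, and let $2\le k\le n$. A *$k$-cut* is a set of hyperedges whose deletion leaves at least $k$ connected components. The *hypergraph multiway cut problem*, now usually called hypergraph $k$-cut, is to find a $k$-cut of least capacity. No terminals are prescribed.

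For graphs, Goldschmidt and Hochbaum [12] proved that the problem is NP-hard in general and polynomial for fixed $k$. Fukunaga [10] extended the positive result to hyperedges of size at most a constant $\gamma$. His algorithm is deterministic and strongly polynomial for fixed $k$ and $\gamma$. On connected hypergraphs it takes time

$$O\big(k^{\gamma k+2}\,n^{\gamma k-2}\,\gamma^5m^3\,\theta_n\log(k\gamma^2mn)\big),\tag{1}$$

where $\theta_n$ is the number of evaluations needed to minimize a submodular function on $n$ elements.

This paper gives an elementary proof of that theorem, including the bound (1). We label each vertex with $\lceil\log_2k\rceil$ bits and pay for the hyperedges whose vertices do not all agree. We fix the first bits of all vertices, then the second bits, and so on. In this order, the cheapest completion of a partial labeling is a single minimum cut computation. Hence the $N$ cheapest labelings can be found by keeping the $N$ best partial labelings at every step. A short induction shows that one of them gives a minimum $k$-cut, for a polynomially large $N$. The intermediate statements about hypertrees in [10] are neither used nor reproved.

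Earlier deterministic proofs follow two lines. The first packs trees. Thorup [18] applied this method to graph $k$-cuts, and Chekuri, Quanrud and Xu [5] simplified it by linear programming duality. Fukunaga's version rests on the hypertree packing theorem of Frank, Király and Kriesell [9], for which Baïou and Barahona [1] later gave an algorithmic proof with applications to $k$-cuts. The shortest packing argument we know is that of Cong, Xu and Zhao [6], who derandomize contraction for matroids of bounded cogirth-density ratio. It still needs the base packing theorem and an algorithm for optimal fractional packings. Our proof needs no packing, matroid or linear program.

The second line recovers parts of an optimal partition from small sets of terminals [12, 13]. By this route Chandrasekaran and Chekuri [3] removed the bound on hyperedge size, using $n^{O(k)}$ flow computations. Their proof depends on an uncrossing theorem with a long case analysis, and it was extended to enumeration in [2]. Our algorithm also handles arbitrary hyperedge sizes, with $O(n^{2k-1})$ flow computations for fixed $k$ and no uncrossing. We know of no earlier deterministic algorithm for this case with exponent $2k+O(1)$. Randomized algorithms with such an exponent are due to Chandrasekaran, Xu and Yu [4] and to Fox, Panigrahi and Zhang [8]. For graphs, much faster algorithms exist; see Vaughn [19].

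Our ingredients have clear sources. Ranking solutions by optimizing over prefixes is Lawler's method [15]. Vazirani and Yannakakis [20] used it to list two-sided cuts by increasing weight, and Nagamochi and Ibaraki [17] used such lists to find minimum 3-cuts and 4-cuts of graphs. Describing a $k$-partition by $\lceil\log_2k\rceil$ bipartitions resembles the halving in [3, 13]. Our first count is the contraction analysis of Karger and Stein [14], written as a double count. Our second count adapts the size-dependent contraction probabilities of [4], and its separate treatment of very large hyperedges. What we add is the bit order that lets the ranking method handle $k$ parts at once, and a choice of objects to count that makes ties harmless.

Section 2 fixes notation. Section 3 presents the algorithm and reduces its analysis to counting. Section 4 proves the count for bounded hyperedge size, which completes the proof of Fukunaga's theorem. Section 5 proves the count for arbitrary sizes, and Section 6 discusses the limits of the method.

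## 2 Preliminaries

Hypergraphs may be disconnected and may have parallel hyperedges. We assume that every hyperedge has at least two vertices and positive capacity. This loses nothing, since smaller hyperedges can be ignored, and those of capacity zero can be deleted at the start and added to the answer.

We write $p=\sum_{e\in E}|e|$ and $c(F)=\sum_{e\in F}c(e)$. For $X\subseteq V$, let $\delta(X)$ be the set of hyperedges meeting both $X$ and $V\setminus X$. Let $\lambda_H$ be the least capacity of a $k$-cut, with $\lambda_H=\infty$ if $H$ has fewer than $k$ vertices.

Put $q=\lceil\log_2k\rceil$ and $K=2^q$, so that $k\le K<2k$. A *labeling* is any map $f:V\to\{0,1\}^q$. We denote by $\delta(f)$ the set of hyperedges on which $f$ is not constant, and call $c(f)=c(\delta(f))$ the *cost* of $f$.

If $n\ge k$, there is a labeling $f^*$ such that $\delta(f^*)$ is a minimum $k$-cut. Indeed, delete a minimum $k$-cut $F$, group the components into $k$ non-empty classes, and give the classes distinct labels. Then $\delta(f^*)$ is a $k$-cut contained in $F$.

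We call a labeling $f$ a *decoy* if $c(f)\le\lambda_H$ and $\delta(f)$ is not a $k$-cut. Thus every labeling of cost at most $\lambda_H$ either gives a minimum $k$-cut or is a decoy.

Our only subroutine is the following standard one. Let $\tau=(n+m)(n+p)\log(n+m)$.

**Theorem 1 (Lawler [16]; Goldberg and Tarjan [11]).** *For disjoint, possibly empty sets $S,T\subseteq V$, the number $\min\{c(\delta(X)): S\subseteq X\subseteq V\setminus T\}$ can be found by one maximum flow computation, in strongly polynomial time $O(\tau)$.*

The network has an arc $(e^-,e^+)$ of capacity $c(e)$ for each hyperedge $e$, and infinite arcs $(v,e^-)$ and $(e^+,v)$ for each $v\in e$. Further infinite arcs lead from the source to $S$ and from $T$ to the sink.

## 3 Outline of our result

The proof rests on the fact that decoys are rare.

**Theorem 2.** *Let $n\ge k$ and $\gamma\ge2$. If every hyperedge has at most $\gamma$ vertices, then $H$ has at most $2(kn)^{\gamma(k-1)}$ decoys.*

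It therefore suffices to list the cheapest labelings. Fix an order of $V$. We identify a labeling with a string of $qn$ bits, divided into $q$ blocks, where block $j$ lists the $j$-th bits of all the vertices. The *value* of a string $x$ of length at most $qn$ is

$$\operatorname{val}(x)=\min\{c(f): x\text{ is a prefix of the labeling }f\}.$$

**Lemma 1.** *The value of a non-empty string can be found by one maximum flow computation.*

*Proof.* Let $X_i$ be the set of vertices whose $i$-th bit under $f$ is 1. Then $\delta(f)=\delta(X_1)\cup\dots\cup\delta(X_q)$.

Suppose that $x$ ends in block $j$. It determines $X_1,\dots,X_{j-1}$, and hence $F=\bigcup_{i<j}\delta(X_i)$. It also determines disjoint sets $S$ and $T$ of vertices that must lie inside and outside $X_j$, respectively. The later sets are unconstrained, so it is optimal to make them empty. Hence

$$\operatorname{val}(x)=c(F)+\min\{c(\delta(X)\setminus F): S\subseteq X\subseteq V\setminus T\}.$$

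Apply Theorem 1 to $(V,E\setminus F)$. $\square$

**Algorithm 1: Minimum $k$-Cut from Cheap Labelings**

**Input:** A hypergraph $H$ with capacity $c$, an integer $k$ with $2\le k\le n$, and a list size $N\ge 1$.

**Output:** A $k$-cut of $H$, or a report of failure.

**Step 1:** Let $L$ consist of the empty string.

**Step 2:** Repeat the following $qn$ times.

- **2-1:** Replace each $x\in L$ by its two extensions $x0$ and $x1$.
- **2-2:** If $|L|>N$, keep only $N$ strings of smallest value, breaking ties arbitrarily.

**Step 3:** Among the sets $\delta(f)$ with $f\in L$ that are $k$-cuts, output one of least capacity. Report failure if there is none.

**Lemma 2.** *For every labeling $f$, the final list either contains $f$ or consists of $N$ labelings of cost at most $c(f)$.*

*Proof.* We show that after each round, $L$ contains either a prefix of $f$ or $N$ strings of value at most $c(f)$. Initially the first alternative holds.

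Suppose that $L$ contains a prefix of $f$. Step 2-1 produces the next prefix, whose value is at most $c(f)$. Step 2-2 either keeps it or keeps $N$ strings of no greater value.

Suppose instead that $L$ contains $N$ strings of value at most $c(f)$. Since $\operatorname{val}(x)=\min\{\operatorname{val}(x0),\operatorname{val}(x1)\}$, it contains at least $N$ such strings after Step 2-1, and hence $N$ after Step 2-2.

At the end all strings have full length, so their values are their costs. $\square$

**Theorem 3.** *If $N$ exceeds the number of decoys, Algorithm 1 outputs a minimum $k$-cut. It uses at most $2Nqn$ maximum flow computations and $O(Nqn\tau)$ time.*

*Proof.* Apply Lemma 2 to $f^*$. The final list contains either $f^*$ or $N$ labelings of cost at most $\lambda_H$. In the latter case one of these is not a decoy. In both cases Step 3 finds a minimum $k$-cut.

Each of the $qn$ rounds computes at most $2N$ values by Lemma 1, and then performs one linear-time selection. Copying a string, building its network, and testing a set in Step 3 each take $O(q(n+p))=O(\tau)$ time. $\square$

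Taking $N=2(kn)^{\gamma(k-1)}+1$ gives Fukunaga's theorem.

**Corollary 1.** *If every hyperedge has at most $\gamma$ vertices, where $\gamma\ge2$, a minimum $k$-cut can be found deterministically in $O\big((kn)^{\gamma(k-1)}\,n\tau\log k\big)$ time. The algorithm is strongly polynomial for fixed $k$ and $\gamma$.*

Outside the flow computations, capacities are only added and compared. To compare with (1), note that a connected input has $n\le p\le\gamma m$, so $\tau=O(\gamma^2m^2\log(\gamma m))$. Also $n^{\gamma(k-1)+1}\le\gamma m\,n^{\gamma k-2}$. The running time is therefore

$$O\big(k^{\gamma k}\,n^{\gamma k-2}\,\gamma^3m^3\log(\gamma m)\big),$$

which is within (1) even without the factor $\theta_n$.

A more careful count removes $\gamma$ altogether.

**Theorem 4.** *Every hypergraph with $n\ge k$ vertices has at most $K^k(n-k+1)^{2k-2}$ decoys.*

Taking $N$ to be one more than this bound gives the following.

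**Corollary 2.** *For arbitrary hyperedge sizes, a minimum $k$-cut can be found deterministically with $O\big((2k)^k\,n^{2k-1}\log k\big)$ maximum flow computations, at a total cost of $O(\tau)$ time per computation. The algorithm is strongly polynomial for fixed $k$.*

It remains to prove Theorems 2 and 4.

## 4 Proof of Theorem 2

For $e\in E$, the *contraction* $H/e$ is obtained by merging the vertices of $e$ and discarding the hyperedges contained in $e$. It has $n-|e|+1$ vertices, and no hyperedge grows. We regard its hyperedges as members of $E$, with the same capacities.

**Lemma 3.** *The number of decoys of $H$ that are constant on $e$ is at most the number of decoys of $H/e$.*

*Proof.* Let $F$ be a set of hyperedges of $H/e$. Since $e\notin F$, deleting $F$ leaves the same number of components in $H$ as in $H/e$. So $F$ is a $k$-cut of both or of neither, and in particular $\lambda_{H/e}\ge\lambda_H$.

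A labeling $f$ that is constant on $e$ induces a labeling of $H/e$ with the same set $\delta(f)$. This map is injective, and by the above it sends decoys to decoys. $\square$

For $n\ge k$, let $\pi(e)$ be the probability that a uniformly random set of $k-1$ vertices is disjoint from $e$. For a set $D$ of labelings, let $D_e$ consist of the members of $D$ that are constant on $e$.

**Lemma 4.** *Let $n\ge k$, and let $D$ be a non-empty set of decoys. Then some hyperedge $e$ satisfies $D_e\ne\emptyset$ and $|D_e|\ge\pi(e)|D|$.*

*Proof.* The hyperedges meeting any given $k-1$ vertices form a $k$-cut. Averaging over the choice of these vertices gives $\lambda_H\le\sum_{e\in E}c(e)(1-\pi(e))$. Hence

$$\sum_{e\in E}c(e)|D_e|=\sum_{f\in D}\big(c(E)-c(f)\big)\ge|D|\big(c(E)-\lambda_H\big)\ge\sum_{e\in E}c(e)\,\pi(e)|D|.$$

The inequality between the outer sums remains true if both are restricted to the hyperedges with $D_e\neq\emptyset$. There is at least one such hyperedge, because $E$ is a $k$-cut and so $\delta(f)\ne E$ for every decoy $f$. Since capacities are positive, one of these hyperedges satisfies $|D_e|\ge\pi(e)|D|$. $\square$

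Put $h=\gamma(k-1)$, so that $h\ge k$. We show by induction on $n\ge1$ that the set $D$ of all decoys satisfies

$$|D|\le K^h\binom{\max\{n,h\}}{h}.\tag{2}$$

If $n\le h$, there are at most $K^h$ labelings in all. Let $n>h$ and $D\ne\emptyset$, and take $e$ from Lemma 4. The union bound gives $\pi(e)\ge1-|e|(k-1)/n\ge(n-h)/n$. As $H/e$ has at most $n-1$ vertices, Lemma 3 and the induction hypothesis give

$$|D|\le\frac{|D_e|}{\pi(e)}\le\frac{n}{n-h}\,K^h\binom{n-1}{h}=K^h\binom nh.$$

This proves (2). Its right side is at most $(2k)^h\le(kn)^h$ when $2\le n\le h$, and at most $(2kn)^h/h!\le2(kn)^h$ when $n>h$. Theorem 2 follows. $\square$

## 5 Proof of Theorem 4

Put $r=k-1$ and $t=n-r$. We prove the bound $K^kt^{2r}$ by induction on $t\ge1$. If $t=1$, there are only $K^k$ labelings. Let $t\ge2$, and call a hyperedge *large* if it has more than $t$ vertices.

First consider the decoys that are constant on some large hyperedge. Each is constant outside some set of $r-1$ vertices, so their number is at most

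$$K^{r}\binom{n}{r-1}=K^r\prod_{i=1}^{r-1}\frac{t+1+i}{i}\le K^r(t+2)^{r-1}\le K^kt^{2r-2}.\tag{3}$$

Let $D$ be the set of all other decoys. We claim that

$$|D|\le K^k(t^2-1)\,t^{2r-2}.\tag{4}$$

We may assume $D\neq\emptyset$ and take $e$ from Lemma 4. Since $D_e\ne\emptyset$, the hyperedge $e$ is not large. Thus $s=t+1-|e|$ satisfies $1\le s\le t-1$.

The hypergraph $H/e$ has $s+r$ vertices, so Lemma 3 and the induction hypothesis give $|D_e|\le K^ks^{2r}$. Moreover,

$$\pi(e)=\prod_{i=0}^{r-1}\Big(1-\frac{|e|}{n-i}\Big)\ge\Big(1-\frac{|e|}{t+1}\Big)^r=\Big(\frac{s}{t+1}\Big)^r.$$

Therefore

$$|D|\le\frac{|D_e|}{\pi(e)}\le K^k\big(s(t+1)\big)^r\le K^k(t^2-1)^r,$$

which implies (4). The bounds (3) and (4) add up to $K^kt^{2r}$, and Theorem 4 follows. $\square$

## 6 Discussion

Two choices in the proof matter. The first is the order of the bits. If whole labels were fixed vertex by vertex, then for $k\ge3$ computing a value would include the three-terminal cut problem, which is NP-hard even for graphs [7]. The second is to count only labelings that fail to give a $k$-cut. When $V$ is the only hyperedge, all $K^n$ labelings cost at most $\lambda_H$, but only the $K$ constant ones are decoys.

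The list cannot be made much shorter than $n^{k-1}$ for fixed $k\ge3$. Consider a cycle on $n\ge k$ vertices with unit capacities, where $\lambda_H=k$. Every set of $k-1$ edges equals $\delta(f)$ for some labeling $f$. If $N\le\binom n{k-1}$, Lemma 2 shows that the final list holds only labelings of cost at most $k-1$, so the algorithm fails. The exponent of the necessary list size thus lies between $k-1$ and $2k-2$. We leave its exact value open.
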